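# Learning-Induced Static Friction in Control with Memory-Constrained Local Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system with little memory can use a large data set for control by storing a tree of local Gaussian process models in the cloud. A better network admits more data and is therefore expected to improve tracking. We show that this improvement cannot continue indefinitely, since the noise in small local models acts on a feedback linearized plant like static friction. Consider any tree whose stored inputs and structure are independent of the noise, whose leaves have diameter at most $h$, and which uses a bounded number of samples on each cube of side $2h$. As $h\to0$, the command needed to leave a state of rest in a fixed time has exact order $\sqrt{\log(1/h)}$ for first-order plants and $\sqrt{\log\log(1/h)}$ for all higher orders. Hence, for every fixed gain, a sufficiently fine model keeps the plant from moving. For first-order plants with logarithmic leaf size and narrow overlaps, slow references attain the worst-case tracking bound as a persistent lag. Finally, we study a median-split variant with scalar input and data-free overlaps that learns in closed loop from an empty data set. Almost surely, every interval in which it keeps sampling becomes impassable under bounded commands. The results hold even with infinite bandwidth and zero delay.

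## I. INTRODUCTION

Wearable robots and small autonomous vehicles generate far more measurements than they can store. Using these measurements in model-based control requires a model that can be evaluated from a small part of the data. It also requires knowing how much accuracy additional data can provide.

Gaussian process (GP) regression [2] is attractive for this purpose because of its error bounds. Locally growing random trees of GPs (LoG-GPs) [3] distribute the data over leaves of bounded size, only a few of which are needed at a time. Lederer, Zhang, Tesfazgi and Hirche [1] move the other leaves to a cloud without changing the predictions, and stop learning when the resources are exhausted. They conclude that better networks permit denser data and thereby smaller tracking errors, with local memory playing a secondary role. Later work proves vanishing tracking errors for exact GPs [4] and upper bounds for other streaming expert models [5]. Known drawbacks of additional data include computational delay [6], [7], and a selected subset has outperformed the full data set in simulation [8]. It is also classical that local averages of boundedly many samples have a variance floor [9]. We are not aware of a result that determines what this variance does to the closed loop when the leaves become small. One might expect the plant to average it out.

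This paper shows that the plant instead gets caught at the extreme errors. For stored data with noise-independent inputs and tree structure, we prove that a memory-constrained tree destroys the control authority near states of rest. For fixed memory, matching bounds give the order of the breakaway command for plants of every order. For regular trees and first-order plants, we show that the logarithmic factor in the uniform error bound is attained by a persistent lag. For a median-split variant with scalar input, we prove that online learning creates permanent barriers by itself. These results limit every lossless improvement of the transmission scheme in [1].

The first-order mechanism is that of a particle pulled by a spring through a rough force field. This model goes back to Prandtl [10], and its relation to extreme values is known in physics [11]. Our counting arguments follow those for greedy lattice animals [12], [13]. The doubly logarithmic law and the barriers generated by the learning process are, to our knowledge, new.

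Section II states the problem. Section III derives the static friction, and Section IV its consequences for tracking. Section V evaluates the size of the effect, and Section VI concludes.

## II. PROBLEM DESCRIPTION

As in [1], we consider systems
$$\dot x_1=x_2,\quad\dots,\quad \dot x_d=f(\boldsymbol x)+g(\boldsymbol x)u \tag{1}$$
with unknown $f$ and known $g>0$. The controller $u=(\nu-\tilde\mu_t(\boldsymbol x))/g(\boldsymbol x)$ uses the model $\tilde\mu_t$ available at time $t$, which yields
$$\dot x_d=\nu+f(\boldsymbol x)-\tilde\mu_t(\boldsymbol x). \tag{2}$$
We call $\nu$ the *command*, and a trajectory is any locally absolutely continuous solution. Throughout, $\|\cdot\|$ is the Euclidean norm, $\boldsymbol 1$ the vector of ones, and $Q$ the standard Gaussian tail function.

The tracking law of [1] is
$$\nu=x_{\rm ref}^{(d)}-k_c[\lambda_1\ \cdots\ \lambda_{d-1}\ 1]\,\boldsymbol e,\qquad \boldsymbol e=\boldsymbol x-\boldsymbol x_{\rm ref}, \tag{3}$$
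where $k_c>0$ and the reference is bounded together with its first $d$ derivatives. This command is bounded on bounded sets of states.

**Assumption 1.** The function $f$ is continuous. Labels have the form $y_i=f(\boldsymbol x_i)+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Online samples are taken at the times $i\tau$, $i\ge1$. The noise of each is independent of the past, including the choice of the leaf that receives the sample.

This is the data model of [1]. A function drawn from a GP prior is covered by conditioning on it.

A lossless transmission scheme reproduces the model $\tilde\mu_t$ that unlimited memory would give. Bandwidth and delay therefore affect (2) only through the size of the model they can support. We grant an ideal network and ask how the closed loop behaves as the model grows while each prediction uses few samples.

## III. STATIC FRICTION OF LOCAL GAUSSIAN PROCESS MODELS

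We recall LoG-GPs in Section III-A. Section III-B derives a constraint on all trajectories with bounded commands, from which Section III-C obtains the breakaway command.

### A. Locally Growing Random Trees of Gaussian Processes

Let $k$ be the squared exponential kernel with signal variance $\sigma_f^2$ and smallest length scale $\ell$, and set $\varrho=\sigma^2/\sigma_f^2$. A leaf $l$ with kernel matrix $\boldsymbol K$ and labels $\boldsymbol y$ has posterior variance $\sigma_l^2$ and mean
$$\mu_l(\boldsymbol x)=\boldsymbol a(\boldsymbol x)^T\boldsymbol y,\qquad \boldsymbol a(\boldsymbol x)=(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}\boldsymbol k(\boldsymbol x).$$

Each internal node routes samples at random according to a Lipschitz function, its *gate*. A leaf is split when it reaches $\bar N$ samples. The weight $\omega_l(\boldsymbol x)$ is the probability that $\boldsymbol x$ is routed to $l$. The *active region* $\{\omega_l>0\}$ thus contains the inputs of $l$. The prediction is
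$$\tilde\mu=\frac{\sum_l\omega_l\sigma_l^{-2}\mu_l}{\sum_l\omega_l\sigma_l^{-2}}.$$
It is a continuous convex combination of the active means, and an update changes it only in the active region of the receiving leaf. A small leaf essentially averages its labels.

**Lemma 1.** If $\boldsymbol x$ and the $m$ inputs of a leaf have pairwise distances at most $\zeta$, then
$$\Big\|\boldsymbol a(\boldsymbol x)-\frac{\boldsymbol 1}{m+\varrho}\Big\|\le\frac{\sqrt m\,\zeta^2}{2\varrho\ell^2}.$$

*Proof:* See Appendix A.

### B. Loss of Control Authority

Let $\Omega$ be a closed cube of half-width $R$, and let $F_0$ bound $|f|$ on the concentric cube of half-width $2R$. Suppose that the cloud already holds a fine model of $\Omega$ at time $0$.

**Assumption 2.** The inputs, leaf assignments and gates of the initial tree are independent of the label noise. Every leaf that is active somewhere in $\Omega$ is nonempty, and its active region has diameter at most $h$ in the maximum norm. For every cube $\mathbb C$ of side $2h$, the leaves active somewhere in $\mathbb C\cap\Omega$ hold at most $M$ samples in total.

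The independence holds, e.g., if the data were recorded under a controller that does not use the labels and the gates are computed from the inputs. The last condition is a weak memory constraint, since it only asks that a neighborhood of the size of a leaf fits into memory. The split rule and the shape of the gates are arbitrary.

An example is a regular grid of cells of side $h/2$ on a slightly larger cube, with $n$ samples per cell and overlaps of width $h/4$. It has $M\le6^dn$ and of order $nh^{-d}$ samples in total.

**Theorem 1.** Let Assumptions 1 and 2 hold with $h\le R$ and $dh^2\sqrt M(M+\varrho)\le\varrho\ell^2$. For $F,T>0$ and $\delta\in(0,1)$, define
$$p=Q\Big(\frac{4(1+\varrho)(F+F_0)}{\sigma}\Big)^{M},\qquad \Lambda=\log\frac{8(5R/h)^d}{p\,\delta},$$
$$\alpha=\frac{10h\Lambda}{p}\Big(1+\frac T\tau\Big),\qquad \Gamma=\frac{16d}{p}\log\frac{6d}{p}.$$
With probability at least $1-\delta$, every trajectory with $\boldsymbol x\in\Omega$ and $|\nu|\le F$ on an interval $[s,t]\subset[0,T]$ satisfies
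$$|x_d(t)-x_d(s)|\le\alpha+\Gamma\int_s^t\sum_{i=2}^d|x_i(t')|\,dt'. \tag{4}$$
This holds with or without online updates.

*Proof:* See Appendix B.

For fixed $M$ and $F$, we have $\alpha\to0$ as $h\to0$, while $\Gamma$ stays constant. A mechanical system can then accelerate only in proportion to the velocity it already has. Since (4) holds for all commands simultaneously, even a controller that knows $f$ and all labels cannot avoid it with $|\nu|\le F$.

### C. The Breakaway Command

Let $\Omega$ be centered at a state of rest $\boldsymbol x^\circ=[q\ 0\ \cdots\ 0]^T$, and define
$$\Psi_d(h)=\begin{cases}\log(1/h),&d=1,\\ \log\log(1/h),&d\ge2.\end{cases}$$

**Theorem 2.** Fix $T>0$ and let Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $d,\sigma,\sigma_f,F_0$, such that the following hold with probability tending to one as $h\to0$.

1. If $M(1+F)^2\le c\,\Psi_d(h)$, every trajectory starting at $\boldsymbol x^\circ$ with $|\nu|\le F$ in $\Omega$ satisfies
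$$\|\boldsymbol x(t)-\boldsymbol x^\circ\|_\infty\le\sqrt h\qquad\text{for all }t\le T,$$
with or without online updates. For $d=2$, every trajectory in $\Omega$ with $|\nu|\le F$ whose velocity vanishes somewhere in $[0,T]$ has $|x_2|\le\sqrt h$ throughout $[0,T]$.
2. If $M$ is fixed and the model is not updated, the constant command $\nu=C\sqrt{\Psi_d(h)}$ drives the state from $\boldsymbol x^\circ$ out of $\Omega$ before time $T$.

*Proof:* See Appendix C.

For the regular grid with fixed leaf size and $N$ samples, the breakaway command is therefore $\Theta(\sqrt{\log N})$ for $d=1$ and $\Theta(\sqrt{\log\log N})$ for every $d\ge2$. Under (3) with any fixed gain, the trajectory from $\boldsymbol x^\circ$ converges to a standstill on $[0,T]$, whatever the reference demands. A second-order plant that is already moving loses the ability to stop or reverse within $\Omega$.

Local memory is thus not secondary. To avoid the standstill with a fixed gain, $M$ must grow at least in proportion to $\Psi_d(h)$.

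## IV. LOWER BOUNDS ON THE TRACKING ERROR

### A. Persistent Lag

For leaves with $n$ samples, the prediction error bound used in [1] contains a term of size about $\sigma\sqrt{2\log|\mathbb L|/n}$, where $|\mathbb L|$ is the number of leaves. The logarithm comes from a union bound and reflects only the worst leaves. Nevertheless, these leaves determine the tracking error during slow motion.

**Theorem 3.** Let $d=1$ and $\Omega=[-R,R]$, and let Assumptions 1 and 2 hold for a model that is not updated. Fix $F_*>0$. Suppose that each leaf active in $\Omega$ holds
$$n=\lceil2\sigma^2\log(1/h)/F_*^2\rceil$$
samples, that $M=O(n)$, and that every subinterval of $\Omega$ of length $h$ contains a point with only one active leaf. Apply (3) with $x(0)=0$ and $x_{\rm ref}(t)=Vt$ on $[0,T]$, where $0<V<F_*$ and $VT+F_*/k_c<R$.

For every $\varepsilon>0$, with probability tending to one as $h\to0$, we have $\sup_\Omega|f-\tilde\mu|\le F_*+\varepsilon$ and, for all $t\le T$,
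$$\min\Big\{Vt,\frac{F_*-V}{k_c}\Big\}-\varepsilon\ \le\ x_{\rm ref}(t)-x(t)\ \le\ \frac{F_*}{k_c}+\varepsilon. \tag{5}$$

*Proof:* See Appendix D.

Here the prediction error at each fixed state tends to zero in probability. Yet after the transient, the lag is at least a fraction $1-V/F_*$ of the worst-case bound, up to $\varepsilon$. For slow references, neither the logarithm nor its constant can be improved, even for the time-averaged error.

**Remark 1.** For $d=1$, the gain condition of [1, Theorem 3] requires $k_c$ to exceed the sum of the Lipschitz constants of $f$ and $\tilde\mu$. This corresponds to the stiff-spring condition that excludes stick-slip motion in Prandtl's model. In Theorem 3, $\tilde\mu-f$ comes close to both $F_*$ and $-F_*$ in every fixed interval, so each fixed gain eventually violates the condition.

### B. Barriers Created by Online Learning

A blocked plant collects data next to the leaf that blocks it, so one might expect continued learning to remove every obstacle. We now give a tree for which the opposite happens. It starts without data, and Assumption 2 is not used.

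**Assumption 3.** The function $f$ and the model depend only on $x_d$, and $\bar N=2n$ with $n\ge2$. Each leaf holds a consecutive block of the sorted inputs, whose convex hull is called its *hull*.

- The prediction is continuous and equals $\mu_l$ on the hull of $l$.
- An input in a hull goes to that leaf. Any other input goes to an adjacent leaf by an arbitrary, possibly random, rule.
- A leaf that reaches $2n$ samples is immediately split at its median.

The $i$th input $z_i$ is $x_d(i\tau)$. If this value is already stored, it is shifted upward by less than $1/i$, remaining below the next stored input.

These rules describe a LoG-GP whose gates vary only in the gaps between hulls and are narrowed when a sample lands in a gap. At most two leaves are then active at any state. The scalar input covers all first-order plants, as well as mechanical systems with unknown velocity-dependent drag.

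**Theorem 4.** Let Assumptions 1 and 3 hold for a closed loop defined for all $t\ge0$, and let $I$ be a bounded open interval. Almost surely, if infinitely many inputs fall into $I$ and $\nu$ is bounded over the times at which $x_d\in I$, then $x_d$ traverses $I$ only finitely often.

Consequently, under (3), almost surely either $\boldsymbol e$ is unbounded or the sequence $x_d(i\tau)$ has at most two accumulation points. If the last component of $\boldsymbol x_{\rm ref}$ is $A\sin(2\pi t/T_p)$ with $A>0$ and $T_p$ a multiple of $4\tau$, then for every gain $k_c$,
$$\limsup_{t\to\infty}\|\boldsymbol e(t)\|\ge A/2\qquad\text{almost surely.} \tag{6}$$

*Proof:* See Appendix E.

For comparison, a first-order plant with bounded $f$ and no model at all has ultimate error at most $\sup|f|/k_c$. For large gains, unlimited learning is therefore worse than no learning, however small $\sigma$ and however large $\bar N$ is.

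The reason is that new samples reach a blocking leaf from one side only, so the median split restores the leaf. Breaking it requires unusual noise in at most $n-1$ samples, whereas $n$ samples can cooperate to form a stronger leaf in front of it. For a strong leaf, the second event is much more likely.

**Remark 2.** The narrowing of the gates departs from [1], where gates stay fixed. The proof also needs the immediate median split. We do not prove Theorem 4 for fixed overlaps, or for the delayed splits at the mean used in the preliminary version of [3]. Theorems 1 and 2 do not depend on these choices.

## V. EVALUATION OF THE EFFECT SIZE

To indicate the scale, we insert the parameters of the exoskeleton example in [1] into the asymptotic first-order formula. With $\sigma=0.05$, $n=50$ and $1/h=10^3$, Theorem 3 gives $F_*\approx0.026$. This is $3.7$ times the noise level $\sigma/\sqrt n$ of a single leaf. The lag $F_*/k_c$ is about $7\cdot10^{-5}$ at the gain $k_c=400$ used there, and grows inversely with the gain.

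The divergence in Theorem 2 is very slow, and Theorem 4 gives no useful bound on the time until failure. Our results therefore do not predict a standstill in that experiment. Their quantitative relevance lies in slow motion with low gains. For all gains, they exclude guarantees that remain useful for unlimited data in the settings above.

## VI. CONCLUSION

Lossless offloading cannot convert unlimited bandwidth into tracking accuracy when the number of locally used samples is fixed. For stored data with noise-independent inputs and structure, refinement creates static friction of order $\sqrt{\log(1/h)}$ for first-order plants and $\sqrt{\log\log(1/h)}$ for all higher orders. For the scalar median-split variant, online learning almost surely creates permanent barriers. Stopping the refinement, or enlarging the leaves, is thus needed in these settings even with an ideal network.

## APPENDIX

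We repeatedly use the following consequence of (2) and continuity. If $x_d$ first reaches a level from below at a point $\boldsymbol x$, and $\nu\le F$ just before, then the model in use just before satisfies $\tilde\mu(\boldsymbol x)-f(\boldsymbol x)\le F$. Otherwise $x_d$ would be decreasing immediately before this time. In Appendices B–D, we condition on the initial inputs, assignments and gates.

### A. Proof of Lemma 1

The vector $\boldsymbol a^\circ=\boldsymbol 1/(m+\varrho)$ solves $(\sigma_f^2\boldsymbol{11}^T+\sigma^2\boldsymbol I)\boldsymbol a^\circ=\sigma_f^2\boldsymbol 1$. Hence
$$(\boldsymbol K+\sigma^2\boldsymbol I)(\boldsymbol a-\boldsymbol a^\circ)=(\boldsymbol k-\sigma_f^2\boldsymbol 1)-(\boldsymbol K-\sigma_f^2\boldsymbol{11}^T)\boldsymbol a^\circ.$$
The right side is a difference of two vectors with entries in $[-\sigma_f^2\zeta^2/(2\ell^2),0]$. The claim follows from $\|(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}\|\le\sigma^{-2}$. ∎

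### B. Proof of Theorem 1

By Lemma 1, a leaf with $m$ samples that is active at $\boldsymbol x\in\Omega$ satisfies
$$\frac1{2(m+\varrho)}\le a_i(\boldsymbol x)\le\frac3{2(m+\varrho)}. \tag{7}$$
Write $\boldsymbol x'=(x_1,\dots,x_{d-1})$. For $j\in\mathbb Z$ and $\boldsymbol w\in\mathbb Z^{d-1}$, define the *plate*
$$\mathbb P_{j,\boldsymbol w}=\{\boldsymbol x\in\Omega:\ x_d=2hj,\ \|\boldsymbol x'-h\boldsymbol w\|_\infty\le h\}.$$
At most $(5R/h)^d$ plates are nonempty.

Call a plate *closed* if all samples in the initial leaves active on it have noise at least $4(1+\varrho)(F+F_0)$, and *open* otherwise. Each plate is closed with probability at least $p$. On a closed plate, (7) gives $\tilde\mu\ge\frac32(F+F_0)$, so $\tilde\mu-f>F$. Plates at distinct levels $j$ involve disjoint sets of leaves and are independent.

A *chain* is a sequence of $m$ open plates at consecutive increasing levels. Its variation is $v=\sum_i\|\boldsymbol w_{i+1}-\boldsymbol w_i\|_1$. For $\theta=p/(6d)$,
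$$\sum_{\boldsymbol w\in\mathbb Z^{d-1}}\theta^{\|\boldsymbol w\|_1}=\Big(\frac{1+\theta}{1-\theta}\Big)^{d-1}\le e^{p/2}.$$
It follows that
$$E\sum_{\rm chains}\theta^ve^{pm/4}\le(5R/h)^d\sum_{m\ge1}e^{-pm/4}\le\frac4p(5R/h)^d.$$
By Markov's inequality, with probability at least $1-\delta/2$ every chain satisfies
$$m\le\frac4p\Big(\Lambda+v\log\frac{6d}p\Big). \tag{8}$$

Consider a trajectory with $\Delta=x_d(t)-x_d(s)>0$. It passes at least $\Delta/(2h)-1$ consecutive levels. There are $J\le T/\tau$ updates, each of which changes the prediction in $\Omega$ on at most one level. The unaffected levels form at most $J+1$ consecutive groups. At the first passage of such a level, every plate containing the state is open.

In each group, choose $\boldsymbol w$ nearest to $\boldsymbol x'/h$ at the first level. Keep it until a passage point lies outside the corresponding plate, and then choose the nearest $\boldsymbol w$ again. Between successive choices, $\|\Delta\boldsymbol x'\|_\infty>h/2$, and therefore
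$$\|\Delta\boldsymbol w\|_1\le\|\Delta\boldsymbol x'\|_1/h+d-1\le2d\|\Delta\boldsymbol x'\|_1/h.$$
The resulting chains have total variation at most $2dS/h$, where $S$ is the integral in (4). Summing (8) gives
$$\frac\Delta{2h}-1-J\le\frac4p\Big((J+1)\Lambda+\frac{2dS}h\log\frac{6d}p\Big).$$
Since $\Lambda\ge1$, this implies (4). Reversing the sign of the noise treats $\Delta<0$. ∎

### C. Proof of Theorem 2

*Part 1.* Gaussian tail bounds give $\log(1/p)\le c_0M(1+F)^2$, with $c_0$ depending only on $\sigma,\sigma_f,F_0$. Choose $c=1/(3c_0)$ and $\delta=h$. Theorem 1 applies for small $h$, and $1/p\le e^{\Psi_d(h)/3}$.

For $d=1$, the displacement is at most $\alpha=O(h^{2/3}\log(1/h))$. For $d\ge2$, the function $v=\sum_{i\ge2}|x_i|$ satisfies $v(t)\le\alpha+(\Gamma+1)\int_0^tv$ while the state is in $\Omega$. Grönwall's inequality and $\dot x_1=x_2$ yield
$$\|\boldsymbol x(t)-\boldsymbol x^\circ\|_\infty\le\alpha e^{(\Gamma+1)T}=h^{1-o(1)},$$
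because $\Gamma=o(\log(1/h))$. In both cases, the state cannot leave $\Omega$. For $d=2$, apply Grönwall's inequality to (4) forward and backward from a zero of $x_2$.

*Part 2.* Set $C^2=128\sigma^2(2d+2)$ and $F=C\sqrt{\Psi_d(h)}$, so that $F\ge8F_0$ for small $h$. Consider only samples of leaves active in $\Omega$, and call a sample *bad* if $|\epsilon_i|>F/8$. Samples are bad independently, with probability at most $e^{-(2d+2)\Psi_d(h)}$.

Partition space into cubes of side $h$. Call a cube bad if it contains a point within maximum-norm distance $h$ of a bad input. In $\Omega$ outside the bad cubes, (7) gives $|\tilde\mu|\le3F/8$ and thus $\dot x_d\ge F/2$. For $d=1$, there are $O(1/h)$ samples, so none is bad with probability tending to one. This proves the claim.

Let $d\ge2$, $L=\lceil\log^2(1/h)\rceil$ and $\varepsilon=3^{2d+1}/L$. Cubes are adjacent if their closures touch. We first show that, with probability tending to one,

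> (∗) every connected set of $m$ cubes containing $\boldsymbol x^\circ$ has at most $\varepsilon m$ bad cubes.

Group the cubes into blocks of side $Lh$. A block contains at most $ML^d$ inputs, so its expected number of bad inputs is at most some $\lambda=O(1/L)$. Any $j$ blocks contain at least $j$ bad inputs with probability at most $(j\lambda)^j/j!\le(e\lambda)^j$. There are at most $e^{O(j)}$ connected sets of $j$ blocks containing $\boldsymbol x^\circ$. With probability tending to one, each therefore has fewer than $j$ bad inputs, and no bad input lies within $3Lh$ of $\boldsymbol x^\circ$.

The latter fact proves (∗) for $m\le L$. For $m>L$, traverse the set in at most $2m$ steps and cut the walk into pieces of at most $L$ steps. This shows that its $h$-neighborhood meets at most $3^{d+1}m/L$ blocks, which form a connected set. Each bad input makes at most $3^d$ cubes bad, and (∗) follows.

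Suppose now that the state stays in $\Omega$ until $T'=\min\{T,1\}$. Since no cube near $\boldsymbol x^\circ$ is bad, $x_d$ increases to $h$ within time $2h/F$. For $r=h,2h,4h,\dots$, consider the stage from the first time with $x_d=r$ until $x_d\in\{r/2,2r\}$ or time $T'$.

By induction, $0\le x_d\le2r$ from time $0$ to the end of this stage. Hence $x_1,\dots,x_{d-1}$ are nondecreasing and change by at most $2r$. The trajectory thus visits at most $3dr/h$ columns of cubes parallel to the $x_d$-axis, each during a single time interval.

Let $m$ be the number of cubes visited since time $0$, and $b$ the number of bad ones. Within a column, any decrease of $x_d$ between two times is at most $h$ times the number of bad cubes visited there. The range of $x_d$ in the column is at most its net increment plus twice that amount. Summing over the columns gives
$$m\le2r/h+2b+6dr/h\le8dr/h+2b.$$
Together with (∗), this yields $hb\le16d\varepsilon r<r/2$ for small $h$. The stage therefore cannot end at $r/2$, which completes the induction.

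During the stage, $\dot x_{d-1}\ge r/2$, so each column is left within time $2h/r$. Columns with a visited bad cube take total time at most $32d\varepsilon$. In the other columns, $x_d$ rises by at most $r+hb\le2r$, which takes time at most $4r/F$. The initial phase and all stages with $r\le R$ together take at most
$$2h/F+32d\varepsilon\big(1+\log_2(R/h)\big)+8R/F.$$
This tends to zero. Thus $x_d$ exceeds $R$ before $T'$, a contradiction. ∎

### D. Proof of Theorem 3

All statements below hold with probability tending to one. There are $O(1/h)$ leaves active in $\Omega$, and all their labels are $O(\log(1/h))$. Lemma 1, uniform continuity of $f$ and $n\to\infty$ give, uniformly over these leaves and their active regions,
$$\mu_l-f=G_l+o(1),\qquad G_l=\frac1{n+\varrho}\sum_{i\in l}\epsilon_i.$$
The $G_l$ are independent centered Gaussians, and for fixed $s>0$,
$$P(G_l>s)=h^{s^2/F_*^2+o(1)}. \tag{9}$$

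Fix a small $\varepsilon'>0$. A union bound gives $|f-\tilde\mu|\le F_*+\varepsilon'$ on $\Omega$. Since $\dot e=-k_ce+f-\tilde\mu$, we obtain $|e|\le(F_*+\varepsilon')/k_c$, and the state stays in $\Omega$.

Partition $\Omega$ into finitely many fixed intervals of length at most $\varepsilon'$. In each, of order $1/h$ distinct leaves are the only active leaf at some point. By (9), each interval contains a point $z$ with $\tilde\mu(z)-f(z)>F_*-\varepsilon'$.

If $x(t)>2\varepsilon'$, the state has first reached such a point $z\ge x(t)-2\varepsilon'$ from below at some time $s\le t$. This requires $V+k_c(Vs-z)\ge F_*-\varepsilon'$. Therefore
$$x(t)\le\max\Big\{0,\ Vt-\frac{F_*-V-\varepsilon'}{k_c}\Big\}+2\varepsilon',$$
and (5) follows for sufficiently small $\varepsilon'$. ∎

### E. Proof of Theorem 4

It suffices to treat a fixed integer bound $F$ on $|\nu|$ in $I$, stopping the process if this bound is violated. Here "state" means $x_d$, and $F_0$ bounds $|f|$ within distance $1$ of $I$. Set $H=F+F_0+1$ and $D=2F_0+1$. A point of $I$ with $\tilde\mu\ge H$ cannot be reached from below. On an interval of such points, the state descends with speed at least $1$.

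Call a sample with input in $I$ a *$W$-sample* if its noise lies in $[W+F_0,W+F_0+1]$. Its label then lies in $[W,W+D]$. We will select samples by rules that depend only on the past. Their noises are again independent $\mathcal N(0,\sigma^2)$ variables, where a finite sequence is extended by independent copies.

The *cell* of a leaf is the open interval between the nearest inputs of its two neighbors, with infinite ends for missing neighbors. A leaf receives inputs only from its cell. Cells only shrink under updates and splits, and each point lies in at most two cells. A leaf is *inner* if its cell is contained in $I$.

**Step 1: Three properties of a leaf.** There are constants $\delta_0,\delta_1\in(0,\tau)$ and $W_0,W_1$ such that the following hold for leaves with at most $2n$ samples.

- (a) We have $\|\boldsymbol a(z)\|_1\le\sqrt{2n/\varrho}$ everywhere, and $a_i(z)\ge1/(4n+2\varrho)$ for $|z-z_i|\le\delta_0$.
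- (b) A leaf consisting of $W_0$-samples has mean at least $H$ at one of its inputs.
- (c) Let $W\ge W_1$. Suppose a leaf consists of $n$ $W$-samples within $\delta_1$ of $z$, and at most $n-1$ further samples whose label vector has norm at most $\sqrt{n+1}\,W$. Then $\mu_l(z)\ge H$.

The first bound in (a) follows from $\sigma^2\|\boldsymbol a\|^2\le\boldsymbol k^T(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}\boldsymbol k\le\sigma_f^2$. The matrix $\boldsymbol S=\boldsymbol K(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}$ satisfies
$$\boldsymbol K/(2n\sigma_f^2+\sigma^2)\preceq\boldsymbol S\preceq\boldsymbol I.$$
Hence $a_i(z_i)=S_{ii}\ge1/(2n+\varrho)$. The weights are uniformly Lipschitz in $z$ and in all inputs, since the kernel is bounded and Lipschitz and the inverse has norm at most $\sigma^{-2}$. This proves (a).

As the kernel is nonnegative, the same matrix inequalities show that the average of $\mu_l(z_i)$ in (b) is at least $W_0/(2n+\varrho)-D$. We take $W_0=(2n+\varrho)(H+D)$.

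For (c), first place the $n$ inputs at $z$. They have a common weight $w\ge1/(2n+\varrho)$. Let $\boldsymbol a'$ and $\boldsymbol K'$ be the weights and kernel matrix of the further samples, and let $\boldsymbol r$ have entries $k(z_i,z)/\sigma_f^2$ for these samples. The equations for the weights read
$$1-nw-\boldsymbol r^T\boldsymbol a'=\varrho w,\qquad(\boldsymbol K'+\sigma^2\boldsymbol I)\boldsymbol a'=\sigma_f^2(1-nw)\boldsymbol r.$$
They imply
$$(\boldsymbol K'-\sigma_f^2\boldsymbol{rr}^T+\sigma^2\boldsymbol I)\boldsymbol a'=\sigma^2w\boldsymbol r.$$
The Schur complement $\boldsymbol K'-\sigma_f^2\boldsymbol{rr}^T$ is positive semidefinite, so $\|\boldsymbol a'\|\le w\sqrt{n-1}$. Consequently,
$$\mu_l(z)\ge wW\big(n-\sqrt{n^2-1}\big)\ge\frac W{2n(2n+\varrho)}.$$
For $W\ge D$, moving the $n$ inputs by at most $\delta_1$ changes the mean by $O(\delta_1W)$. A small $\delta_1$ and a large $W_1$ prove (c).

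**Step 2: A strong wall is permanent with probability at least $1/2$.** A *wall of level $W$* is an inner leaf with exactly $n$ samples and lowest input $z$, with two properties. First, the state is below $z$ at the next sampling instant. Second, $\mu_l(z)\ge H$ holds after adding any set of at most $n-1$ samples with label norm at most $\sqrt{n+1}\,W$.

A *cycle* consists of the next $n$ samples received by the wall. It *fails* if the first $n-1$ noises have norm above $\sqrt{n+1}\,W-\sqrt nF_0$. If it does not fail, the state remains below $z$, and so do all $n$ new inputs. The split then restores the wall as the upper child, and the next cycle begins. The lower child consists of the new samples. A cycle that neither fails nor finishes keeps the state below $z$ forever.

Let $\gamma^2=1+1/(2n)$. A cycle *succeeds* if it consists of $\gamma W$-samples. For large $W$, this excludes failure because $(n-1)\gamma^2<n+1$. The cycles are independent, with
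$$P(\text{success})\ge e^{-(n+1/2)W^2/(2\sigma^2)-O(W)},\qquad P(\text{failure})\le e^{-(n+1)W^2/(2\sigma^2)+O(W)}.$$

The lower children of different cycles have disjoint hulls in $I$. Among $\kappa=\lfloor|I|/\delta_1\rfloor+1$ successes, one therefore has diameter at most $\delta_1$. By (c), its mean is at least $H$ on its hull. At its creation, the state is in or below this hull, so it is below the hull at the next sampling instant. By (c) again, this child is a wall of level $\gamma W$ below the previous wall. We continue with it as soon as it appears.

The probability of a failure before this happens is at most
$$\kappa\,\frac{P(\text{failure})}{P(\text{success})}\le\kappa e^{-W^2/(4\sigma^2)+O(W)}.$$
Choose $W_*\ge W_1$ so large that the sum of these bounds over $W=\gamma^jW_*$, $j\ge0$, is at most $1/2$. Once a wall of level $W_*$ has formed, the state stays below it forever with conditional probability at least $1/2$.

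**Step 3: A leaf with bounded labels can produce a wall.** Fix $Y_0\ge W_0+D$, to be specified in Step 4. Call an inner leaf *clean* if all its labels are at most $Y_0$ in absolute value. Suppose a clean leaf receives a sample $i_1>2/\delta_0$. Let $i_{j+1}$ be the next sample received by the leaf holding $i_j$.

Set $J=\lceil2|I|/\delta_0\rceil+n+2$. By (a), there are increasing constants $Y_1,\dots,Y_J$ above $Y_0$ with the following property. In a leaf with at most $2n$ samples, a $Y_j$-sample makes the mean at least $H$ within $\delta_0$ of its input whenever all other labels are bounded in absolute value by $Y_{j-1}+D+\sqrt{n+1}\,W_*$. Require $i_j$ to be a $Y_j$-sample for $j\le J$, until a wall of level $W_*$ has formed. This event has conditional probability at least some constant $2\pi_0>0$.

Let $b_j$ be the lowest input of the leaf holding $i_j$ after its update. From the next sampling instant until $i_{j+1}$ arrives, the state is below $\max\{b_j,z_{i_j}-\delta_0\}$. If $i_{j+1}$ never arrives, it stays there forever. Otherwise,
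$$z_{i_{j+1}}<b_j\qquad\text{or}\qquad z_{i_{j+1}}<z_{i_j}-\delta_0/2.$$
All these inputs lie in $I$, so the first alternative occurs within $\lceil2|I|/\delta_0\rceil$ steps. From then on, each new input is the lowest of its leaf. Within $n$ further steps, a split occurs, and the lower child is a wall of level $W_*$.

Let $\mathcal B$ be the event that $I$ is traversed only finitely often. We have shown that $P(\mathcal B\mid\text{past})\ge\pi_0$ whenever a clean leaf receives a sufficiently late sample. By Lévy's zero-one law, $\mathcal B$ holds almost surely on the event that clean leaves receive infinitely many samples.

**Step 4: Avoiding clean leaves also produces a barrier.** The *anchors* are the endpoints of $I$ and all inputs in $I$ whose labels exceed $Y_0$ in absolute value. A sample with input in $I$ *hits* an existing anchor if the cell of the receiving leaf contains that anchor. Every such sample that goes to a leaf which is not clean hits an anchor.

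A *run* consists of $J_0=2n(4n+5)$ consecutive hits of one anchor, all by $W_0$-samples. We claim that a run produces an inner leaf consisting of $W_0$-samples.

At its start, the leaves whose cells contain the anchor hold at most $4n$ old samples. During the run, they receive only run samples and samples outside $I$. Say that such a leaf, or a child of it, *departs* when its cell no longer contains the anchor. At most $4n$ run samples have not departed at the end. Thus at least $4n+3$ leaves depart with a run sample, and at least three of them hold no old sample.

On each side of the anchor, only the outermost leaf departing with a run sample can fail to be inner at departure. The cells of the others lie between the anchor and that run sample. Hence one of the three leaves is inner, and it holds only run samples. This proves the claim.

The expected number of hits of an anchor until its next run is at most $K_0=J_0q_0^{-J_0}$, where $q_0$ is the probability of a $W_0$-sample. This constant does not depend on $Y_0$. Choose $Y_0$ so large that a sample in $I$ becomes an anchor with conditional probability at most $1/(2K_0)$.

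Fix an index $i_0$. Count the later samples with inputs in $I$, stopping just before one goes to a clean leaf or just after a run of these samples is completed. Let $X_m$ be the count up to index $m$. Every counted sample hits an anchor. There are at most $i_0+2$ initial anchors, and the counted samples create at most $EX_m/(2K_0)$ more in expectation. Therefore
$$EX_m\le K_0\Big(i_0+2+\frac{EX_m}{2K_0}\Big),$$
so $EX_m\le2K_0(i_0+2)$ for all $m$. The total count is almost surely finite, simultaneously for all $i_0$.

Suppose that infinitely many inputs fall into $I$, but clean leaves receive no sample after some $i_0$. Then a run occurs after $i_0$ and produces a clean leaf of $W_0$-samples. This leaf never changes again. By (b), one of its inputs can never again be reached from below, so $\mathcal B$ holds. Together with Step 3, this proves the first assertion.

**Step 5: Consequences.** Apply the first assertion to all intervals with rational endpoints. If $\boldsymbol e$ is bounded, so is $\nu$. Given three accumulation points of $x_d(i\tau)$, a small interval around the middle one would receive infinitely many inputs and be traversed infinitely often. This has probability zero.

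The sinusoidal reference takes each of the values $-A,0,A$ at infinitely many sampling instants. An ultimate error below $A/2$ would thus give three distinct accumulation points, which proves (6). ∎

## REFERENCES

[1] A. Lederer, M. Zhang, S. Tesfazgi, and S. Hirche, "Networked online learning for control of safety-critical resource-constrained systems based on Gaussian processes," arXiv:2202.11491, 2022.

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[3] A. Lederer, A. J. Ordóñez Conejo, K. Maier, W. Xiao, J. Umlauft, and S. Hirche, "Gaussian process-based real-time learning for safety critical applications," in *Proc. ICML*, 2021. Preliminary version: "Real-time regression with dividing local Gaussian processes," arXiv:2006.09446.

[4] A. Lederer, J. Umlauft, and S. Hirche, "Episodic Gaussian process-based learning control with vanishing tracking errors," arXiv:2307.04415, 2023.

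[5] Z. Yang et al., "Streaming generated Gaussian process experts for online learning and control: Extended version," arXiv:2508.03679, 2025.

[6] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," arXiv:2305.08169, 2023.

[7] X. Dai et al., "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[8] A. Lederer, A. Capone, T. Beckers, J. Umlauft, and S. Hirche, "The impact of data on the stability of learning-based control," arXiv:2011.10596, 2020.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] L. Prandtl, "Ein Gedankenmodell zur kinetischen Theorie der festen Körper," *Z. Angew. Math. Mech.*, vol. 8, 1928.

[11] P. Le Doussal and K. J. Wiese, "Driven particle in a random landscape: Disorder correlator, avalanche distribution, and extreme value statistics of records," *Phys. Rev. E*, vol. 79, 2009.

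[12] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, 1993.

[13] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, vol. 98, 2002.
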